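# Escaping Local Minima of Regret in Multiagent Learning: The Exact Barrier and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who lower their largest regret by small steps can be caught in a local minimum. We ask how far regret must be allowed to rise if they are always to get out without jumping. For two agents with payoffs in $[0,1]$ and starting regret $0<\epsilon<1/2$, the answer is exactly $1/(4(1-\epsilon))$. Likewise, any two Nash equilibria of a bimatrix game are joined by a path of $1/4$-Nash equilibria, and $1/4$ is optimal. We find the exact level for any number of agents, and show that every cycle of $\epsilon$-Nash equilibria becomes a boundary at that level. We then prove that deciding whether a given bimatrix game needs almost the whole rise, or no rise at all, is complete for deterministic $\log^2$ space. This gives unconditional lower bounds on memory and on the number of gradual steps that even a perfect expert needs.

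## 1. Introduction

A natural way for agents to look for an equilibrium is to try new strategies and keep those with low regret. Versions of this idea appear in both game theory [9, 11] and artificial intelligence [10, 15].

In the algorithm FRAME of Hines and Larson [15], agents propose nearby strategies, possibly on the advice of experts. They move when the largest regret among them falls. Hines and Larson give a $2\times2$ game in which this search is trapped, and they restore convergence by allowing resets to an arbitrary joint strategy. They also note that resets make utilities erratic and are best avoided.

Suppose instead that the agents always move gradually, but tolerate a temporary rise in regret. How large a rise suffices in every game? One might expect more actions to allow deeper traps. We show that they do not: the $2\times2$ example of [15] is a worst case among all bimatrix games, at every starting regret between $0$ and $1/2$. We also show that it is hard to tell whether a given game needs noticeably less than this worst case.

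Section 2 fixes notation. Section 3 determines the barrier and uses it to remove resets from FRAME. Section 4 studies what can be done below the barrier, and Section 5 concludes.

## 2. Background

### 2.1 Stage Games

There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ and a utility $u_i:\prod_jA_j\to[0,1]$, extended to mixed strategies by expectation. The set $\Sigma$ of joint strategies is a product of simplices, of dimension $D\geq1$. We measure distance by $\|\sigma-\sigma'\|=\max_i\|\sigma_i-\sigma'_i\|_1$. A *path* is a continuous map $[0,1]\to\Sigma$.

### 2.2 Regret

**Definition 1** *The regret of agent $i$, and the regret of a joint strategy, are*
$$r_i(\sigma)=\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma),\qquad r(\sigma)=\max_ir_i(\sigma).$$
*The set of $\epsilon$-Nash equilibria is $\mathcal N_\epsilon=\{\sigma:r(\sigma)\le\epsilon\}$.*

The function $r$ is $n$-Lipschitz and semialgebraic. Up to homeomorphism, a continuous semialgebraic function on a compact semialgebraic set is linear on each simplex of a finite complex [4]. Hence each $\mathcal N_c$ is homeomorphic to a compact polyhedron, and it is a deformation retract of $\mathcal N_{c+\delta}$ for all small $\delta>0$.

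**Definition 2** *For $0\le\epsilon\le1$, the barrier level is*
$$\phi_n(\epsilon)=\max_{0\le q\le1}\big(q-(1-\epsilon)q^n\big).$$

If $\epsilon<1-1/n$, the maximum is attained at $q^*=(n(1-\epsilon))^{-1/(n-1)}<1$ and equals $(1-1/n)q^*$. Otherwise it equals $\epsilon$. For example, $\phi_2(\epsilon)=1/(4(1-\epsilon))$ for $\epsilon<1/2$, and $\phi_3(0)=2/(3\sqrt3)$.

## 3. The Regret Barrier

### 3.1 Introduction

Tsaknakis and Spirakis [22] studied descent on $r$ in bimatrix games. Its stationary points have regret at most $1/2$, and the same holds in polymatrix games [6]. The straight segment between two equilibria of a bimatrix game also stays in $\mathcal N_{1/2}$. Milionis et al. [18] showed that $\mathcal N_\epsilon$ can have the homotopy type of a circle, with numerical evidence up to $\epsilon\approx0.09$. We know of no earlier determination of the level at which components must merge or cycles must be filled.

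We use joint strategies that keep weight $q$ on a starting point and put the rest on best responses. These come from van den Elzen and Talman [8] and are close to Harsanyi's tracing procedure [14]. The topological step is a form of Browder's continuation theorem [3] and of Dold's fixed point transfer [7], which we prove directly. What is new is the sharp control of regret.

We also consider the following version of FRAME, which has no resets.

> **Algorithm 1** FRAME with a ceiling. The parameters are a radius $d>0$, a probability $p<1$ and a ceiling $L$. Let $\theta_t=1/\log(t+2)$. In round $t$:
>
> 1. Each agent independently proposes $\beta_i$ with $\|\beta_i-\sigma_i^t\|_1<d$. With probability $p$ an expert chooses it. Otherwise it is uniform among such strategies.
> 2. Set $\sigma^{t+1}=\beta$ if $r(\beta)<r(\sigma^t)$, or if both $r(\sigma^t)>\theta_t$ and $r(\beta)<L$. Otherwise set $\sigma^{t+1}=\sigma^t$.

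### 3.2 Theoretical Properties

**Proposition 1** *In every $n$-agent game and for every $\epsilon\in[0,1]$, the inclusion $\mathcal N_\epsilon\to\mathcal N_{\phi_n(\epsilon)}$ induces the zero map on reduced integral homology in every degree. In particular, any two $\epsilon$-Nash equilibria are joined by a path in $\mathcal N_{\phi_n(\epsilon)}$.*

**Proof:** See Section 3.3. □

In words, agents at $\sigma$ can move continuously to *every* Nash equilibrium without their regret exceeding $\phi_n(r(\sigma))$. The number of actions plays no role. The level is optimal in every degree.

**Proposition 2** *Let $n\ge2$ and $0\le\epsilon<1-1/n$.*

1. *If $\epsilon>0$, some game with two actions per agent has a joint strategy of regret $\epsilon$ from which every path to a smaller regret reaches regret $\phi_n(\epsilon)$.*
2. *For every $k\ge0$, some game has a class in $\tilde H_k(\mathcal N_\epsilon)$ whose image in $\tilde H_k(\{r<\phi_n(\epsilon)\})$ is nonzero.*

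**Proof:** See Section 3.4. □

**Proposition 3** *Let $L>\phi_n(r(\sigma^0))$. For every game, radius and choice of experts, Algorithm 1 keeps $r(\sigma^t)<L$. Almost surely, $r(\sigma^t)$ is eventually non-increasing and tends to $0$.*

**Proof:** See Appendix A. □

By Proposition 2 and the Lipschitz bound, no rule with steps shorter than $d$ can guarantee convergence from regret $\epsilon>0$ under a ceiling below $\phi_n(\epsilon)-nd$.

#### 3.2.1 Example

Take the game in Figure 3 of [15], with $0<\epsilon<1/2$. Add $1$ to an agent's payoff whenever its opponent plays its first action. This leaves all regrets unchanged and gives Figure 1.

| | first | second |
|---|---|---|
| **first** | $1-\epsilon,\ 1-\epsilon$ | $0,\ 1$ |
| **second** | $1,\ 0$ | $1,\ 1$ |

Figure 1: A deepest trap.

Let $q_i$ be agent $i$'s probability of the first action, and let $q=\max(q_1,q_2)$. Then $r\ge q-(1-\epsilon)q^2$. The trap has $q=1$ and the only equilibrium has $q=0$. Any path between them passes through $q=q^*$, where regret is at least $\phi_2(\epsilon)$.

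### 3.3 Proof of Proposition 1

**Lemma 1** *Let $\rho\in\mathcal N_\epsilon$, $x\in\Sigma$, $q\in[0,1]$ and $\sigma=q\rho+(1-q)x$. If $r_i(x_i,\sigma_{-i})<\delta$ for all $i$, then $r(\sigma)<\phi_n(\epsilon)+\delta$.*

**Proof:** Let each opponent of $i$ independently use $\rho$ with probability $q$ and $x$ otherwise. With probability $q^{n-1}$ they all use $\rho$, and then a fixed deviation from $\rho_i$ gains at most $\epsilon$ in expectation. Otherwise it gains at most $1$. So $r_i(\rho_i,\sigma_{-i})\le1-(1-\epsilon)q^{n-1}$. Since $r_i$ is affine in agent $i$'s own strategy,
$$r_i(\sigma)=q\,r_i(\rho_i,\sigma_{-i})+(1-q)\,r_i(x_i,\sigma_{-i})<q-(1-\epsilon)q^n+\delta.\qquad\square$$

We now prove the proposition.

**Proof:** Put $X=\mathcal N_\epsilon$ and $Y=\{r<\phi_n(\epsilon)+\delta\}$. By Section 2.2, it suffices to show for every $\delta>0$ that $X\to Y$ is zero on reduced homology.

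Choose a continuous map $\ell:\Sigma\to\Sigma$ with $r_i(\ell_i(\sigma),\sigma_{-i})<\delta$ for all $i$ and $\sigma$. The logistic response with small smoothing is one. Let $C=(X\times[0,1])/(X\times\{0\})$ be the cone on $X$, and identify $X$ with $X\times\{1\}$. Regard $\Sigma$ as a subset of $\mathbb R^D$. Let $B$ be a closed ball with $\Sigma$ in its interior, and let $\pi:B\to\Sigma$ be the Euclidean nearest point map.

On $E=C\times B$ define
$$h(\rho,q,x)=q\rho+(1-q)\pi(x),\qquad g(\rho,q,x)=x-\ell(h(\rho,q,x)).$$
The sets $W=h^{-1}(Y)$ and $V=\{g\ne0\}$ are open, with $X\times B\subseteq W$ and $C\times\partial B\subseteq V$. At a zero of $g$ we have $x=\ell(h)\in\Sigma$, so Lemma 1 gives $h\in Y$. Thus
$$E=W\cup V.\tag{1}$$

Let $G$ be an abelian group and $\alpha\in\tilde H^k(Y;G)$. Let $\xi\in H^{k+1}(C,X;G)$ be the coboundary of $\alpha|_X$, and let $\xi'\in H^{k+1}(E,W;G)$ be the coboundary of $h^*\alpha$. On $X\times B$ the map $h$ is the projection to $X$. Hence the restriction of $\xi'$ to $(E,X\times B)$ is the pullback of $\xi$.

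Next let $\omega'\in H^D(E,V;\mathbb Z)$ be the pullback under $g$ of a generator of $H^D(\mathbb R^D,\mathbb R^D\setminus\{0\})$. Fix $x_0\in\Sigma$. The straight-line homotopy from $g$ to $x-x_0$ has no zero on $C\times\partial B$, because $\Sigma$ is convex. Hence the restriction of $\omega'$ to $(E,C\times\partial B)$ is the pullback of a generator $\omega$ of $H^D(B,\partial B)$.

By (1), the cup product $\xi'\smile\omega'$ lies in $H^*(E,E;G)=0$. Restricting it gives
$$\xi\times\omega=0\quad\text{in }H^{k+1+D}\big(E,\ (X\times B)\cup(C\times\partial B);G\big).$$
The cross product with $\omega$ is the iterated suspension isomorphism, so $\xi=0$. Since $C$ is contractible, $\alpha|_X=0$.

Finally, take $G=\tilde H_k(Y;\mathbb Z)$. By the universal coefficient theorem, some $\alpha$ evaluates as the identity on $\tilde H_k(Y;\mathbb Z)$. Its vanishing on $X$ shows that $\tilde H_k(X)\to\tilde H_k(Y)$ is zero. □

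In a polymatrix game, $u_i(a_i,\sigma_{-i})$ is jointly affine in $\sigma_{-i}$. We may then replace $q^{n-1}$ by $q$ in Lemma 1, so the level $\phi_2$ suffices for any number of agents.

### 3.4 Proof of Proposition 2

**Proof:** Write $\phi=\phi_n(\epsilon)$. Let $V$ be a nonempty finite subset of the unit sphere $S^k$. Each agent chooses a point of $V$ or a safe action. The safe action pays $1$. A point pays $1-\epsilon$ if all agents choose points and these are pairwise within Euclidean distance $1/2$. It pays $0$ otherwise.

Let $P$ be the probability of this event. Let $q_i$ be the probability that agent $i$ chooses a point, and let $q=\max_iq_i$. Then $r=q-(1-\epsilon)P$ and $P\le q^n$. So $r\ge\phi$ whenever $q=q^*$, and
$$U=\{r<\phi,\ q>q^*\}$$
is open and closed in $\{r<\phi\}$.

On $U$ we have $P>0$, because $q>q^*>\phi$. Let $\bar P$ be the probability of the event conditional on all agents choosing points. The function $f(t)=t-(1-\epsilon)\bar Pt^n$ is concave, and $f(q^*)\ge\phi>r\ge f(q)$. Since $q^*<q\le1$, it follows that
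$$\epsilon\le1-(1-\epsilon)\bar P=f(1)\le f(q)\le r<\phi\qquad\text{on }U.\tag{2}$$

For part 1, let $V$ be a single point. The joint strategy in which everyone chooses it lies in $U$ and has regret $\epsilon$. By (2), a path to a smaller regret must leave $U$, so it reaches regret $\phi$.

For part 2, choose $V$ so that every point of $S^k$ is at distance less than $1/4$ from $V$. For $s\in S^k$, let $\iota(s)$ be the joint strategy in which each agent chooses $v$ with probability proportional to $(1/4-|s-v|)^+$. Here $P=1$, so $\iota$ maps $S^k$ continuously into $\mathcal N_\epsilon\cap U$.

We construct a map back to the sphere. For $\sigma\in U$, condition each of $\sigma_2,\dots,\sigma_n$ on $V$, and let $\nu$ be the average of the results. Let $B_v$ be the closed ball of radius $1/2$ around $v$. Conditioning on agent 1's point, and using the AM–GM inequality and (2), we get
$$\max_{v\in V}\nu(B_v)^{n-1}\ge\bar P>1-\phi>1/n\ge2^{1-n}.$$
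So some coefficient is positive in
$$R(\sigma)=\sum_{v\in V}\big(\nu(B_v)-1/2\big)^+\,v.$$
Two points with positive coefficients have intersecting balls, and hence a positive inner product. Therefore $R\ne0$ on $U$.

At $\iota(s)$, every point with a positive coefficient is within $3/4$ of $s$, so $\langle R(\iota(s)),s\rangle>0$. Thus $(R/|R|)\circ\iota$ is homotopic to the identity. The class of the sphere is therefore nonzero in $U$, and so also in $\{r<\phi\}$. □

## 4. Below the Barrier

From now on $n=2$, $0\le\epsilon<1/2$ and $\phi=1/(4(1-\epsilon))$.

### 4.1 Introduction

Agents would like to know whether a rise in regret is really needed in the game at hand. We study two promise problems. Their parameters are fixed rationals. The input has length $N$, and its numbers are written over a common denominator.

**Definition 3** *Let $0<\delta<\min(\epsilon,\phi-\epsilon)$. In* ESCAPE$_{\epsilon,\delta}$ *we are given a game and a joint strategy $\sigma^0$ of regret $\epsilon$, and must distinguish two cases.*

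- *Yes: some path from $\sigma^0$ to a Nash equilibrium has non-increasing regret.*
- *No: no path in $\mathcal N_{\phi-\delta}$ leads from $\sigma^0$ to $\mathcal N_{\epsilon-\delta}$.*

*Let $0<\delta<1/4$. In* LINK$_\delta$ *we are given a game and two Nash equilibria. The answer is yes if a path in $\mathcal N_0$ joins them, and no if no path in $\mathcal N_{1/4-\delta}$ does. For this problem we set $\epsilon=0$.*

By Proposition 1, the no cases would be empty if $\delta$ were zero.

Goldberg, Papadimitriou and Savani [12] proved that following particular equilibrium homotopies, exactly or with vanishing error, is PSPACE-complete. At constant error, sampling [1, 17] gives quasi-polynomial algorithms for finding equilibria. The nearly matching time lower bounds for finding or optimizing over equilibria [2, 5, 13, 21] rest on complexity hypotheses. Hirahara and Ohsaka [16] proved that approximate reconfiguration of constraint systems is PSPACE-hard, using probabilistically checkable proofs.

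Our reduction borrows Althöfer's subset-guessing game [1] and the comparison of rows with columns of a product code [19]. As in [16], a computation advances by changing one end of an edge at a time. We need no PCP theorem or local testability. The agents start at a codeword and move gradually, so the distance of the code is enough to keep track of them.

### 4.2 Theoretical Properties

**Proposition 4** ESCAPE$_{\epsilon,\delta}$ *and* LINK$_\delta$ *are complete for* $\mathrm{DSPACE}(\log^2N)$ *under logarithmic-space reductions.*

**Proof:** Hardness is proved in Section 4.5, and membership in Appendix B. □

By the space hierarchy theorem, neither problem can be solved in deterministic space $o(\log^2N)$. This uses no unproved assumption.

Both problems can be solved in time $N^{O(\log N)}$, and time $N^{o(\log N)}$ would refute the Exponential Time Hypothesis. Indeed, 3SAT on $v$ variables, padded to length $2^{\sqrt v}$, lies in $\mathrm{DSPACE}(\log^2N)$. It would then be decided in time $2^{o(v)}$.

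**Proposition 5** *Fix $\epsilon$ and $\delta$ as in* ESCAPE. *For arbitrarily large $m$, there is a yes instance with at most $m$ actions per agent in which every sequence in $\mathcal N_{\phi-\delta}$ from $\sigma^0$ to $\mathcal N_{\epsilon-\delta}$, with steps of length at most $\delta/12$, has $m^{\Omega(\log m)}$ terms.*

**Proof:** See Section 4.5. □

In words, a route to equilibrium that never goes uphill may exist and still be superpolynomially long. No expert can lead the agents there quickly by small steps unless they climb almost to the barrier.

### 4.3 Encoding a Computation as a Game

**Nodes.** Fix a deterministic machine with a read-only input of length $N$ and a work tape of $k^2$ cells, where $k=\Theta(\log N)$. We may assume that it always halts after a positive even number of steps. Identify its work alphabet with a subset of a prime field $\mathbb F$, with blank equal to $0$. Write the tape as a matrix $M\in\mathbb F^{k\times k}$.

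A *control* $c$ consists of a step count modulo $4$, a state, the two head positions and the scanned work symbol. It is *even* or *odd* according to the count. A non-halting control determines the next count, state and head positions. It also determines a matrix $W_c$, with at most one nonzero entry, that is added to the tape. Write $c\to c'$ if $c'$ has that next count, state and head positions.

A *node* is a pair $(c,M)$ in which $M$ has the scanned symbol of $c$ under the work head. Whenever $c\to c'$, we join $(c,M)$ to $(c',M+W_c)$, provided both are nodes. The degrees of this undirected graph are at most a constant $K$, which depends on the machine but not on $\mathbb F$.

An even $c$ and an odd $c'$ are *linked* if $c\to c'$ or $c'\to c$. Counting modulo $4$ prevents both from holding. Put $\Delta_{cc'}=W_c$ in the first case and $\Delta_{cc'}=-W_{c'}$ in the second. Then nodes $(c,M)$ and $(c',M')$ are adjacent exactly when their controls are linked and $M'=M+\Delta_{cc'}$.

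Let $z_0,\dots,z_T$ be the run of the machine. Each node has at most one successor, so every node in the component of $z_0$ runs to $z_T$. The remaining running time changes by one along each edge. Hence $z_T$ is the only halting node in this component, and its distance from $z_0$ is $T$.

**The code.** Put $\tau=\delta/4$ and $\gamma=\tau^2/K^2$, and take $|\mathbb F|\ge2/\gamma$ to be a constant. We need an even $Q=O(k)$ and vectors $g_1,\dots,g_Q\in\mathbb F^k$ such that each nonzero $w\in\mathbb F^k$ is orthogonal to at most $\gamma Q$ of them.

Take $g_j=(t_j,\dots,t_{j+k-1})$ for a uniformly random $t\in\mathbb F^{Q+k-1}$. For fixed $w\ne0$, each successive product $g_j\cdot w$ involves a new coordinate of $t$, so these products are independent and uniform. By Hoeffding's inequality, the requirement fails with probability at most $|\mathbb F|^ke^{-\gamma^2Q/2}$. This is less than $1$ for a suitable $Q=O(k)$. Exhaustive search finds a good $t$ in space $O(k)$.

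**Reports.** Suppose the work head of $c$ is in row $l$ and column $l'$, and let $j\in[Q]$. For even $c$, let $P_{c,j}$ be the $2\times k$ matrix with rows $g_j$ and the unit vector $e_l$. For odd $c$, let it be the $k\times2$ matrix with columns $g_j$ and $e_{l'}$.

An even *report* is a triple $(c,j,X)$, where $c$ is even, $X\in\mathbb F^{2\times k}$, and $X_{2,l'}$ is the scanned symbol. An odd report is a triple $(c,j,Y)$, where $c$ is odd, $Y\in\mathbb F^{k\times2}$, and $Y_{l,2}$ is the scanned symbol. We call $j$ the *index* of the report.

The $Q$ *views* of a node $(c,M)$ are the reports $(c,j,P_{c,j}M)$ if $c$ is even, and $(c,j,MP_{c,j})$ if $c$ is odd. An even report $(c,i,X)$ and an odd report $(c',j,Y)$ *agree* if their controls are linked and
$$(X+P_{c,i}\Delta_{cc'})P_{c',j}=P_{c,i}Y.$$
Let $V(z)$ be the set of all views of neighbours of $z$.

**Lemma 2** *Let $z$ be a node and $b$ a report of the opposite parity. If $b\in V(z)$, then $b$ agrees with every view of $z$. Otherwise it agrees with at most $\gamma Q$ of them.*

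**Proof:** Let $z=(c,M)$ be even and $b=(c',j,Y)$. We may assume that the controls are linked. Put $M'=M+\Delta_{cc'}$. Agreement with the $i$th view means $P_{c,i}(M'P_{c',j}-Y)=0$.

If $Y=M'P_{c',j}$, then $M'$ has the scanned symbol of $c'$ in the right place. So $(c',M')$ is a neighbour of $z$ and $b\in V(z)$. Conversely, $b\in V(z)$ forces $Y=M'P_{c',j}$. In the remaining case, $g_i$ must be orthogonal to a fixed nonzero column, which happens for at most $\gamma Q$ indices. For odd $z$, exchange rows and columns. □

**The game.** A *guess* is a subset of $[Q]$ of size $Q/2$. Agent 1 plays an even report or a guess. Agent 2 plays an odd report, a guess, or one further action, *exit*. A node or report is *accepting* if its control has the accepting state. Figure 2 gives the payoffs. The game has $2^{O(k)}$ actions and can be written down in space $O(\log N)$.

| | report with index $j$ | guess $S'$ | exit |
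|---|---|---|---|
| **report with index $i$** | $\frac12-\epsilon$ each if they agree, otherwise $0,\ 0$ | $0,\ \mathbf 1[i\in S']$ | $1,\ \frac12$ if accepting, otherwise $0,\ 0$ |
| **guess $S$** | $\mathbf 1[j\in S],\ 0$ | $1,\ 1$ | $1,\ 1$ |

Figure 2: The game of a computation.

Let $h_z$ be the uniform distribution on the views of $z$. The starting point is $\sigma^0=(h_{z_0},h_{z_1})$. Fix a guess $S_0$ and let $\sigma^*=(S_0,\text{exit})$, which is always a Nash equilibrium.

**Lemma 3** *We have $r(\sigma^0)=\epsilon$. If the machine accepts, a path of non-increasing regret leads from $\sigma^0$ to $\sigma^*$.*

**Proof:** Suppose one agent plays $h_z$ and the other mixes strategies $h_{z'}$ for neighbours $z'$ of $z$. Both earn $1/2-\epsilon$. Every guess earns $1/2$, and no action earns more. So the regret is $\epsilon$.

The agents can therefore follow the run at constant regret, taking turns to slide from $h_{z_{t-1}}$ to $h_{z_{t+1}}$. If $z_T$ is accepting, agent 2 then moves weight $s$ to exit, which makes both regrets $(1-s)\epsilon$. After $s=1$, agent 1 slides to $S_0$. On this last segment agent 1 earns $1$. Exit earns as much as any guess and at least as much as any report, so the regret stays $0$. □

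### 4.4 Tracking the Agents

We now show that agents who stay below the barrier have to follow the computation. Put
$$\lambda=2\phi=\frac1{2(1-\epsilon)},\qquad\kappa=1-2\epsilon.$$
Direct calculation gives
$$1-\kappa\lambda=\lambda,\qquad2\epsilon\le\lambda\le\min(1,\ 3/2-\kappa).\tag{3}$$

Let $y$ be a strategy of agent 2. Let $q_2$ be its mass on reports, and $\mu(j)$ its mass on reports with index $j$. Whenever $\mu(j)>1/(\tau Q)$, scale the masses of these reports down so that they total $1/(\tau Q)$. The resulting measure $\bar y$ on reports is the *light part* of $y$. The total mass removed is the *excess* $s_2$. Define $q_1$, $\bar x$ and $s_1$ in the same way for a strategy $x$ of agent 1.

For an even node $z$, put
$$\nu_z=\bar y(V(z)),\qquad\psi_z(y)=\nu_z+\lambda s_2.$$
Radial projection onto a ball is $2$-Lipschitz in any norm, and $s_2$ is $1$-Lipschitz in $\ell_1$. Hence $\psi_z$ is $3$-Lipschitz in $\ell_1$.

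**Lemma 4** *Let $z$ be an even node, and let $Z$ be the set of even nodes within distance $2$ of $z$. Suppose that no node of $Z$ is accepting and that $\psi_z(y)\ge\lambda-\tau$. Then for every $x$:*

1. *$r(x,y)\ge\epsilon-2\tau$.*
2. *If also $\psi_{z'}(y)\le\lambda$ for every $z'\in Z$, then $r(x,y)\ge\phi-3\tau$.*

**Proof:** At most $\tau Q$ indices have $\mu(j)>1/(\tau Q)$, and together they carry mass at least $s_2$. Complete them to a guess uniformly at random. Each other index is included with probability at least $1/2-\tau$, so some guess $S$ has $\mu(S)\ge(q_2+s_2)/2-\tau$. Thus agent 1 has an action worth at least $1-q_2/2+s_2/2-\tau$. Likewise, agent 2 has one worth at least $1-q_1/2+s_1/2-\tau$.

For an even report $a$, let $\pi(a)$ and $\bar\pi(a)$ be the masses under $y$ and $\bar y$ of the reports that agree with $a$. Then $\pi(a)\le\bar\pi(a)+s_2$. Each action contributes a nonnegative amount to its agent's regret. Keeping only the contributions of reports and adding the two agents' bounds gives
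$$r_1+r_2+2\tau\ \ge\ (1-q_1)q_2+\frac{s_1q_2}2+\sum_ax(a)F(a),\tag{4}$$
where
$$F(a)=1+\frac{s_2}2-\kappa\pi(a)-y(\text{exit})\,\mathbf 1[a\text{ accepting}].$$

Call $a$ *near* if it is a view of a node of $Z$, and *far* otherwise. We bound the right side of (4) per unit of agent 1's mass.

*Guesses.* Each unit contributes $q_2\ge\nu_z+s_2\ge\psi_z(y)\ge\lambda-\tau$.

*Far reports.* Apply Lemma 2 to each neighbour of $z$. A far report agrees with at most $K\gamma Q$ members of $V(z)$, and their light mass is at most $K\gamma/\tau\le\tau$. So $\bar\pi(a)\le q_2-s_2-\nu_z+\tau$. Using $y(\text{exit})\le1-q_2$, $\kappa\le1$ and (3), we get
$$F(a)\ge\nu_z+(3/2-\kappa)s_2-\tau\ge\psi_z(y)-\tau\ge\lambda-2\tau.$$

*Near reports.* These are not accepting, so $F(a)\ge1-\kappa q_2\ge2\epsilon$.

Since $\lambda\ge2\epsilon$, these three bounds give $r_1+r_2\ge2\epsilon-4\tau$. This proves part 1. For part 2 we improve the bound for near reports.

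*Excess mass on near reports.* Each unit also receives $q_2/2$ from the middle term of (4). By (3), it contributes
$$F(a)+q_2/2\ge(1-q_2)+(3/2-\kappa)q_2\ge\lambda.$$

*Light mass on near reports.* For each near $a$, fix a node $z'\in Z$ of which $a$ is a view. Let $f(a)$ be the light mass of the reports outside $V(z')$ that agree with $a$. The hypothesis of part 2 says that $\nu_{z'}\le\lambda(1-s_2)$. Hence $\pi(a)\le\lambda(1-s_2)+s_2+f(a)$, and (3) gives
$$F(a)\ge(1-s_2)(1-\kappa\lambda)+s_2(3/2-\kappa)-f(a)\ge\lambda-f(a).$$
By Lemma 2, a report outside $V(z')$ agrees with at most $\gamma Q$ views of $z'$. These have $\bar x$-mass at most $\gamma/\tau$. Since $|Z|\le K^2$,
$$\sum_{a\text{ near}}\bar x(a)f(a)\le K^2\gamma/\tau=\tau.$$

The right side of (4) is therefore at least $\lambda-3\tau$. So $r\ge(\lambda-5\tau)/2\ge\phi-3\tau$. □

### 4.5 Proofs of the Lower Bounds

**Proof:** Let $\sigma^t=(x^t,y^t)$ be a sequence in $\mathcal N_{\phi-\delta}$ that starts at $\sigma^0$ and has steps of length at most $\tau/3=\delta/12$. We make the following claim. If no accepting node lies within distance $2t$ of $z_0$, then $r(\sigma^t)>\epsilon-\delta$, and some even node $w_t$ within distance $2t$ of $z_0$ has $\psi_{w_t}(y^t)\ge\lambda$.

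For $t=0$ take $w_0=z_0$, which has $\psi_{z_0}(y^0)=1$. Given $w_{t-1}$, the Lipschitz bound yields $\psi_{w_{t-1}}(y^t)\ge\lambda-\tau$, so Lemma 4 applies with $z=w_{t-1}$. Part 1 gives $r(\sigma^t)>\epsilon-\delta$. Since $r(\sigma^t)\le\phi-\delta<\phi-3\tau$, the hypothesis of part 2 must fail. This supplies $w_t$ and proves the claim.

If the machine rejects, the claim applies for all $t$. The sequence never enters $\mathcal N_{\epsilon-\delta}$. Nor does it reach $\sigma^*$, where every $\psi_z$ is zero. Every path can be cut into such steps, so we have a no instance of ESCAPE. When $\epsilon=0$ we have a no instance of LINK, with equilibria $\sigma^0$ and $\sigma^*$. If the machine accepts, Lemma 3 gives a yes instance. This proves hardness in Proposition 4.

For Proposition 5, use a machine that counts in binary to $2^{\Omega(k^2)}$ and then accepts. By the claim, reaching $\mathcal N_{\epsilon-\delta}$ takes at least $T/2=2^{\Omega(k^2)}$ steps, while $m=2^{O(k)}$. □

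## 5. Conclusion

We asked how much regret agents must tolerate in order to give up resets. The answer has three parts.

- The exact worst-case level is $\phi_n(\epsilon)$. For two agents it is already attained by the example of Hines and Larson.
- Any ceiling above this level gives a version of FRAME that converges to the set of Nash equilibria by arbitrarily small steps.
- In bimatrix games, telling no barrier from an almost maximal one is complete for $\log^2$ space. Routes that stay a fixed amount below the barrier can have quasi-polynomial length.

Two questions remain open. We do not know whether the inclusion in Proposition 1 is always null-homotopic. We also do not know whether a ceiling slightly above $\phi_2(\epsilon)$ always allows a route of polynomial length.

## Appendix A. Convergence Without Resets

This appendix proves Proposition 3.

**Proof:** We have $r(\sigma^0)\le\phi_n(r(\sigma^0))<L$, so the acceptance rule keeps the process in the relatively open set $U=\{r<L\}$. A *chain* is a finite sequence in $U$ with steps shorter than $d$. Let $R$ be the set of points joined to $\sigma^0$ by a chain. The process stays in $R$, and by Proposition 1 the set $R$ contains a Nash equilibrium $\sigma^*$.

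Choose finitely many points of $R$ such that every point of $R$ is within $d/2$ of one of them. Fix a chain from each of these points to $\sigma^*$. For a small $\zeta\in(0,d/2)$, the $\zeta$-balls around the points of these chains lie in $U$, and points in consecutive balls are less than $d$ apart.

With probability $(1-p)^n$ no agent consults an expert. By convexity, a ball of radius $s\le2$ around any point of $\Sigma$ holds at least a fraction $(s/2)^D$ of the volume of $\Sigma$. So if such a ball lies in the search region, the proposal falls in it with probability at least $(1-p)^n(s/2)^D$.

Let $T$ be large. By compactness, every point of $\mathcal N_{\theta_T}$ is within $d/2$ of a Nash equilibrium. At a time $t\ge T$ there are two cases.

- If $\sigma^t$ is within $d/2$ of an equilibrium, a proposal within $\theta_{4T}/n$ of that equilibrium leaves the regret at most $\theta_{4T}$.
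- Otherwise $r(\sigma^t)>\theta_t$, so every proposal in $U$ is accepted. The agents can follow the balls along one of the fixed chains until the first case holds.

Hence there are constants $J$ and $c>0$ such that, whatever the history, regret at most $\theta_{4T}$ is reached within $J$ rounds with probability at least $c\,\theta_{4T}^D$. The probability that this never happens in $[T,2T]$ is at most $(1-c\,\theta_{4T}^D)^{\lfloor T/J\rfloor}$.

Once it happens, only decreases are accepted until time $4T$. So on $[2T,4T]$ the regret is non-increasing and at most $\theta_{4T}$. The failure probabilities are summable over $T=2^j$, and the Borel–Cantelli lemma completes the proof. □

## Appendix B. The Space Bound

This appendix proves membership in Proposition 4. We extend the sampling argument of [1, 17] from points to paths.

**Proof:** Fix a small rational $\eta>0$. A *sample* is a pair of lists of $k$ actions, one list per agent, viewed as a joint strategy through its empirical distributions. A sample $\hat\sigma$ is *faithful* to $\sigma$ if, for both agents $i$ and all $a_i$,
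$$|u_i(a_i,\hat\sigma_{-i})-u_i(a_i,\sigma_{-i})|\le\eta,\qquad|u_i(\hat\sigma_i,\sigma_{-i})-u_i(\sigma)|\le\eta.$$
In that case the regret is at most $r(\sigma)+3\eta$ on the whole segment from $\sigma$ to $\hat\sigma$.

By Hoeffding's inequality, a sample whose entries are drawn independently from $\sigma$ is unfaithful with probability at most $4(N+1)e^{-2k\eta^2}$. Choose $k=O(\log N)$ so that this is at most $1/(10(2k+1))$ and $4/k\le\eta$.

Let $H$ be the graph on the samples of regret at most $\epsilon+3\eta$, in which two samples are adjacent if they differ in one entry. The segment between adjacent samples lies in $\mathcal N_{\epsilon+4\eta}$.

For $\sigma\in\mathcal N_\epsilon$, draw two independent samples and turn one into the other entry by entry. Each of the $2k+1$ samples along the way is itself distributed as a sample from $\sigma$. So with probability at least $0.9$ they are all faithful, and the two ends lie in one component of $H$.

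It follows that a single component has probability at least $0.9$ under $\sigma$. This component contains a sample faithful to $\sigma$. The probability of each component is continuous in $\sigma$, so the likely component is constant along any path in $\mathcal N_\epsilon$.

The algorithm accepts if a sample faithful to $\sigma^0$ is connected in $H$ to a target. For ESCAPE, a target is a sample of regret at most $3\eta$. For LINK, it is a sample faithful to the second equilibrium. By the previous paragraph, every yes instance is accepted. Conversely, acceptance gives a path in $\mathcal N_{\epsilon+4\eta}$ from $\sigma^0$ to $\mathcal N_{3\eta}$, or to the second equilibrium. For small $\eta$ this rules out a no instance.

The graph $H$ has $2^{O(\log^2N)}$ vertices. Its vertices and edges, and faithfulness, can be tested in space $O(\log^2N)$ by integer arithmetic. Reingold [20] showed that connectivity in an undirected graph on $v$ vertices can be decided in space $O(\log v)$. Running his algorithm on every pair of a starting sample and a target uses space $O(\log^2N)$. □
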